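# Correction Complexity of Fixed Reduced-Order Models: An Optimal Adaptive-Window 4D-Var Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-triggered 4D-Var corrects the state of a fixed reduced-order model (ROM) whenever its forecast misses an observation by more than a threshold $\tau$. We ask how many corrections this requires, compared with the number $S$ of ROM trajectories needed to fit the same $T$ observations in hindsight, to a tolerance $\varepsilon\le\tau/2$.

For linear ROMs of dimension $r\ge2$ with spectrum in the closed unit disc, we prove that the optimal worst-case count is, up to absolute constants,

$$\min\Big\{T,\ \nu S\Big[1+\frac1L\ln\Big(1+\frac{T}{\nu S}\Big)\Big]\Big\},\qquad L=\ln\frac\tau\varepsilon,\quad \nu=r+\frac{r^2}{L}.$$

A weighted 4D-Var that selects its own window attains this count for every such model and every sensor placement. The lower bound holds even if the model may be retrained at each correction. With any fixed window and covariances, the count can grow linearly in $T$ although the ROM is exact.

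The lower bound extends to a quadratic model with bounded trajectories. For polynomial ROMs on a compact invariant set whose states the sensors distinguish, the correction frequency can be made to vanish at small thresholds exactly when the topological entropy is zero.

## I. Introduction

Reduced-order models learned by Operator Inference (OpInf) [2] are inexpensive to run, but their forecasts drift outside the training regime. Kasyap, Mathur and Kalur [1] proposed keeping the learned model fixed and solving a short-window 4D-Var problem whenever the sensor residual exceeds a threshold. They analyse the gradient within one window, and tune the window length and threshold by grid search. The online cost of the method, however, depends on how often the trigger fires. In this work we ask how often it must fire, and how the window should be chosen to reach that minimum.

A poor model needs frequent correction under any strategy. We therefore compare with an operator who knows all future observations and restarts the same ROM as seldom as possible. This benchmark absorbs model error, projection error and noise without a statistical description of them.

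Long and progressively extended windows have been studied as a way to improve the accuracy of variational assimilation [3, 4]. Online prediction of marginally stable systems has been analysed through the squared loss of predictors that update at every step [5, 6]. Mistake bounds [7] have been developed for unknown dynamics with exactly observed states [8], and topological entropy is known to govern the channel capacity needed for state estimation [9].

The closest earlier work is the online tracking problem of Yi and Zhang [10]. For straight-line forecasts of an integer-valued scalar stream with tolerance $\Delta$, they use $O(\log(\Delta T))$ times as many updates as the offline optimum. We adopt their benchmark, and their idea of restarting when no single forecast explains the data. Unlike them, we treat real-valued data and require the threshold to be at least twice the benchmark tolerance. Straight lines are the outputs of one model with $r=2$. To our knowledge, the count has not been determined for general linear dynamics, nor shown to be attainable by 4D-Var.

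Our contributions are the following.

1. We construct a 4D-Var rule that makes $O\big(r^2S\ln(2+T/(r^2S))\big)$ corrections, and fewer when $\tau/\varepsilon$ is large (Theorem 1). The bound involves no condition number, spectral gap or state amplitude.
2. We prove a matching lower bound in $r$, $S$, $T$ and $\tau/\varepsilon$ simultaneously (Theorem 2).
3. We show that fixed windows can need order $T$ corrections where order $\ln T$ suffice (Proposition 1).
4. For nonlinear ROMs, we bound the benefit of retraining and relate the count to entropy (Proposition 2 and Theorem 3).

Section II defines the problem. Section III presents the method, its analysis and a comparison with fixed windows. Section IV proves optimality and treats nonlinear models, and Section V discusses limitations.

## II. Problem Setting and Methodological Background

### A. Reduced Model and Hindsight Benchmark

The ROM is a fixed map $x_{k+1}=\mathcal M(x_k)$ on $\mathbb R^r$ with observation matrix $H\in\mathbb R^{m\times r}$. In [1], $\mathcal M(x)=Ax+F(x\otimes x)$, and pivoted-QR sensor placement makes $H$ square and invertible. All vector norms are Euclidean.

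A *record* is an arbitrary sequence $y_0,\dots,y_{T-1}\in\mathbb R^m$. Time is counted in observation intervals. An integer interval $[a,b]$ is *fitted* if some state $x$ satisfies

$$\|y_k-H\mathcal M^{k-a}(x)\|\le\varepsilon,\qquad a\le k\le b.$$

Subintervals of fitted intervals are fitted. The benchmark $S(y)$ is the least number of fitted intervals that partition $[0,T-1]$. We assume it is finite, which is automatic when $H$ has full row rank.

### B. Correction Rules

A rule holds a forecast sequence $(p_j)$. At step $k$ it reads $y_k$. It must make a correction if $\|y_k-p_k\|>\tau$, an event called a *trigger*, and it may make one otherwise. A correction replaces $(p_j)_{j>k}$ by a sequence depending on $y_0,\dots,y_k$. We write $N$ for the number of corrections.

A *state-correction rule* issues only forecasts of the form $p_j=H\mathcal M^{j-k}(x)$. A *general rule* may issue any sequence, so it may retrain the operators or change the basis. Our upper bounds use state-correction rules, and the lower bounds in Section IV hold for randomised general rules.

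Throughout,

$$\gamma=\tau/\varepsilon\ge2,\qquad L=\ln\gamma,\qquad \nu=r+r^2/L,$$

$$\Psi_r(S,T)=\min\Big\{T,\ \nu S\Big[1+\frac1L\ln\Big(1+\frac T{\nu S}\Big)\Big]\Big\}.\tag{1}$$

The letter $c$ denotes positive absolute constants.

### C. Classical Tools

We use the following published results.

**Polynomials with a prescribed zero** [11]. Among complex polynomials of degree at most $d\ge1$ with $P(0)=1$ and $P(1)=0$, the minimum of $\max_{|u|=1}|P(u)|$ is $\sec^{d+1}\frac{\pi}{2(d+1)}$.

Let $P_d$ be a minimiser. Since $\ln\sec x\le x^2$ on $[0,\pi/4]$,

$$|P_d(u)|^2\le e^{5/(d+1)},\qquad |u|\le1.\tag{2}$$

Moreover, $P_d$ has no zero $\alpha$ in the open disc. Otherwise, replacing the factor $1-u/\alpha$ by $1-\bar\alpha u$ would multiply its modulus on the circle by $|\alpha|<1$.

**Entropy** [12, 13]. A Lipschitz self-map of a compact subset of $\mathbb R^r$ has finite topological entropy. If this is positive, the variational principle gives a non-atomic ergodic probability measure $\mu$ with entropy $\mathfrak h\in(0,\infty)$. The Brin–Katok theorem states that, for $\mu$-almost every $x$,

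$$\lim_{\rho\to0}\ \liminf_{n\to\infty}\ -\tfrac1n\ln\mu(\mathcal B_n(x,\rho))=\mathfrak h.\tag{3}$$

Here $\mathcal B_n(x,\rho)$ is the set of points whose orbits stay within $\rho$ of the orbit of $x$ for $n$ steps, in any compatible metric.

## III. Proposed Approach: Adaptive-Window Weighted 4D-Var

In this section $\mathcal M(x)=Ax$, and every eigenvalue of $A$ has modulus at most one. Jordan blocks are allowed, and $H$ is arbitrary.

### A. Mathematical Formulation

We hold the window start $k_{\rm corr}$ fixed and let the window grow until the data show that no ROM trajectory fits it. Put

$$n_0=\max\{r,\lceil20r^2/L\rceil\},\qquad\text{so that}\qquad \nu/2\le n_0\le20\nu.$$

The observation at step $k_{\rm corr}+j$ receives the weight

$$w_j=\frac{40r^2}{n_0+j}+\chi_j,\tag{4}$$

where $\chi_j=1$ if that step was a trigger and $\chi_j=0$ otherwise. For a window of $n$ observations, define

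$$J_n(x)=\sum_{j<n}w_j\|y_{k_{\rm corr}+j}-HA^jx\|^2,\qquad V_n=\min_xJ_n(x),\qquad W_n=\sum_{j<n}w_j.$$

This is a strong-constraint 4D-Var cost with no background term.

**Algorithm 1 (Adaptive-Window Weighted 4D-Var).** Start from any ROM forecast. At each trigger $k$:

1. If this is the first trigger, set $k_{\rm corr}=k$.
2. Set $n=k-k_{\rm corr}+1$.
3. If $V_n>\varepsilon^2W_n$, restart the window by setting $k_{\rm corr}=k$ and $n=1$.
4. Take any minimiser $\hat x$ of $J_n$, and forecast $p_j=HA^{j-k_{\rm corr}}\hat x$ for $j>k$.

The algorithm needs neither $S$ nor $T$. The coefficients of the quadratic $J_n$ can be accumulated recursively, so past observations need not be stored.

### B. Bounds on the Number of Corrections

We first bound how quickly two ROM outputs can separate beyond a window. It will follow that a trigger arriving soon after its predecessor raises the minimum cost substantially. The test in step 3 limits how often this can happen.

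#### 1. Growth Beyond the Window

Fix $x$, and write $f_j=HA^jx$ and $E_n=\sum_{j<n}\|f_j\|^2$.

**Lemma 1 (Output Energy Growth).** *Let $n\ge r$, $h\ge1$ and $b=5r^2/n$. Then*

$$\|f_n\|^2\le(e^b-1)E_n,\tag{5}$$

$$E_{n+h}-E_n\le e^{\,b+4\sqrt{bh}}\,E_n.\tag{6}$$

*Proof.* Let $d=\lfloor n/r\rfloor$, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $A$ with multiplicity, and set

$$\Pi(u)=\prod_{i=1}^rP_d(\lambda_iu)=\sum_{i=0}^n\pi_iu^i.$$

Then $\pi_0=1$ and $\Pi$ has no zero in the open disc. By (2), $|\Pi|^2\le e^b$ on the closed disc.

The polynomial $z^dP_d(\lambda_i/z)$ vanishes at $z=\lambda_i$, including when $\lambda_i=0$. Hence $z^n\Pi(1/z)$ is a multiple of the characteristic polynomial of $A$. The Cayley–Hamilton theorem gives

$$\sum_{i=0}^n\pi_if_{k-i}=0,\qquad k\ge n.\tag{7}$$

By Parseval's identity, $\sum_{i\ge1}|\pi_i|^2\le e^b-1$. Applying Cauchy–Schwarz to (7) with $k=n$ proves (5).

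For $|u|<1$, let $G_-(u)=\sum_{j<n}f_ju^j$ and $G_+(u)=\sum_{j\ge0}f_{n+j}u^j$. By (7), $-u^n\Pi G_+$ is the part of $\Pi G_-$ of degree at least $n$. The squared norms of the coefficients of $\Pi G_+$ therefore sum to at most $e^bE_n$.

The function $b-\ln|\Pi|^2$ is harmonic and nonnegative in the open disc, and equals $b$ at the origin. On the circle $|u|=e^{-a}$ with $a>0$, Harnack's inequality gives

$$-\ln|\Pi(u)|^2\le\frac{2b}{e^a-1}\le\frac{2b}a.$$

Averaging $\|G_+\|^2$ over this circle yields

$$\sum_{j\ge0}e^{-2aj}\|f_{n+j}\|^2\le e^{2b/a+b}E_n.$$

Thus $E_{n+h}-E_n\le e^{2ah+2b/a+b}E_n$, and $a=\sqrt{b/h}$ gives (6). ∎

**Remark 1 (Earlier Extrapolation Bounds).** The product $\Pi$ and estimate (5) follow the approach of Halász, Kós and Denisov to exponential sums, as described in [14]. Zhang [15] proved the square-root exponent in (6) for undamped Fourier sums in continuous time. The Harnack argument supplies the discrete version needed here, which includes damped modes.

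Define

$$\kappa=\max\Big\{1+\frac{L^2}{320r^2},\ 2^{\lfloor L/(20r)\rfloor}\Big\}.$$

Using the first entry when $L\le20r$ and the second otherwise, we obtain

$$1/\ln\kappa\le640\,\nu/L.\tag{8}$$

**Lemma 2 (Forecast Sensitivity).** *If $n_0\le n\le t\le\kappa n$, then*

$$\|f_t\|^2\le\frac\gamma2\sum_{j<n}w_j\|f_j\|^2.$$

*Proof.* Here $b=5r^2/n\le L/4$. We first show that $E_t\le2\gamma^{3/4}E_n$.

If $t-n\le L^2n/(320r^2)$, then $4\sqrt{b(t-n)}\le L/2$, and the claim follows from (6). Otherwise $t\le2^{\lfloor L/(20r)\rfloor}n$. For every $n'\ge r$, (6) gives

$$E_{2n'}\le\big(1+e^{(5+4\sqrt5)r}\big)E_{n'}\le e^{15r}E_{n'}.$$

Iterating this inequality $\lfloor L/(20r)\rfloor$ times proves the claim.

Now apply (5) at index $t$, noting that $5r^2/t\le b$:

$$\|f_t\|^2\le be^bE_t\le2\gamma bE_n=\frac\gamma2\cdot\frac{20r^2}{n}E_n.$$

Finally, $w_j\ge20r^2/n$ for $j<n$, because $n\ge n_0$. ∎

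#### 2. Cost Increase at a Trigger

An *epoch* runs from one value of $k_{\rm corr}$ up to, but not including, the next. The last epoch ends with the record. Local indices are measured from $k_{\rm corr}$, and $V_n$ is nondecreasing in $n$ within an epoch.

**Lemma 3 (Minimum-Cost Increment).** *Suppose consecutive triggers of one epoch have local indices $n-1$ and $t$, where $n_0\le n\le t\le\kappa n$. Then $V_{t+1}\ge V_n+\gamma\varepsilon^2$.*

*Proof.* Let $\hat x$ be the minimiser chosen at the earlier trigger. The residual $\xi=y_{k_{\rm corr}+t}-HA^t\hat x$ satisfies $\|\xi\|>\tau$. For any $x$, put $f_j=HA^j(x-\hat x)$. The normal equations give

$$J_n(x)=V_n+\sum_{j<n}w_j\|f_j\|^2.$$

Since $w_t\ge1$, Lemma 2 implies

$$J_{t+1}(x)\ge V_n+\frac2\gamma\|f_t\|^2+\|\xi-f_t\|^2\ge V_n+\frac{\|\xi\|^2}{1+\gamma/2}.$$

As $\gamma\ge2$, the last term is at least $\tau^2/\gamma=\gamma\varepsilon^2$. ∎

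#### 3. Master Bound

**Theorem 1 (Correction Count of Algorithm 1).** *For every $A$ with spectrum in the closed unit disc, every $H$ and every record,*

$$N\le2720\,\Psi_r(S(y),T).$$

*Proof.* Write $S=S(y)$. If a restart occurs at step $k$, the old window $[k_{\rm corr},k]$ is not fitted, since a fitting state would have cost at most $\varepsilon^2W_n$. This window therefore contains two adjacent steps from different intervals of an optimal partition. Windows belonging to different restarts share at most an endpoint. Hence there are at most $S-1$ restarts and at most $S$ epochs.

Consider an epoch of length $\ell$, and put $\Lambda=\ln(1+\ell/n_0)$. Call a trigger *charged* if Lemma 3 applies to it and its predecessor. In the notation of that lemma, the uncharged triggers are:

- the opening trigger;
- those with $n<n_0$, of which there are at most $n_0-1$;
- those with $n\ge n_0$ and $t>\kappa n$.

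Each trigger of the last kind multiplies the window length by more than $\kappa$, so there are at most $\Lambda/\ln\kappa$ of them. By (8), the number of uncharged triggers satisfies

$$N_u\le20\nu+640\,\nu\Lambda/L.$$

Let $N_c$ be the number of charged triggers, and suppose $N_c>0$. The last trigger of the epoch caused no restart. Also $\sum_{j<\ell}(n_0+j)^{-1}\le2\Lambda$. At that trigger, Lemma 3 and (4) therefore give

$$\gamma\varepsilon^2N_c\le V_n\le\varepsilon^2W_n\le\varepsilon^2\big(N_u+N_c+80r^2\Lambda\big).$$

Since $\gamma-1\ge\max\{1,L^2\}$ and $r^2/L\le\nu$, we obtain $N_c\le N_u+80\nu\Lambda/L$. This also holds when $N_c=0$. Using $\Lambda\le2\ln(1+\ell/\nu)$,

$$N_u+N_c\le40\nu+2720\,\frac\nu L\ln\Big(1+\frac\ell\nu\Big).$$

Now sum over at most $S$ epochs of total length at most $T$, and use concavity of the logarithm. Together with $N\le T$, this proves the theorem. ∎

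**Remark 2 (Role of the Weights).** Tracking the minimum least-squares cost is a standard device in online regression [16]. The weights (4) turn it into a count of triggers. Their decaying part is large enough for Lemma 2, yet its sum is only logarithmic. Their unit part lets a charged trigger add $\gamma\varepsilon^2$ to the cost while adding only $\varepsilon^2$ to the allowance.

### C. Illustrative Example: Fixed Windows and Phase Drift

The rule of [1] fixes a length $N_{\rm window}$ and positive definite covariances $B$ and $R$. At a trigger $k$ it sets $K=\min\{k,N_{\rm window}-1\}$ and minimises

$$\|x-x^b\|_{B^{-1}}^2+\sum_{j=0}^K\|y_{k-K+j}-HA^jx\|_{R^{-1}}^2,$$

where the background $x^b$ is determined by earlier observations.

**Proposition 1 (Persistent Triggering).** *Let $A$ be invertible with unbounded powers, and let $H$ have full column rank. For any $N_{\rm window}$, $B$, $R$, $\tau$, $\varepsilon$ and initial ROM forecast, there are an integer $n_*$ and an infinite record, fitted by a single trajectory, on which this rule triggers at least $T/n_*$ times in the first $T$ steps, for every $T$.*

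*Proof.* The corrected state at step $k$ is affine in $y_k$, with linear part

$$G_K=A^K\Big(B^{-1}+\sum_{j=0}^K(HA^j)^\top R^{-1}HA^j\Big)^{-1}(HA^K)^\top R^{-1}.$$

This matrix has rank $r$, so $\|HA^nG_K\|$ is unbounded in $n$. Choose $n_K\ge1$ and a unit vector $v_K$ with $\|HA^{n_K}G_Kv_K\|>2\gamma$. Let $n_*=\max_{K<N_{\rm window}}n_K$.

Choose a trajectory $x_k=A^kx_0$ with $\|Hx_0-p_0\|>\tau$, and build the record recursively. Put $\xi_k=Hx_k-p_k$. If $\|\xi_k\|\le\tau$, set $y_k=Hx_k$, which causes no trigger. Otherwise set

$$y_k=Hx_k+\frac\varepsilon2\Big(\frac{\xi_k}{\|\xi_k\|}\pm v_K\Big).$$

Either sign gives noise of norm at most $\varepsilon$ and causes a trigger.

The two resulting forecasts for step $k+n_K$ differ by more than $2\gamma\varepsilon=2\tau$. Choose a sign whose forecast is more than $\tau$ from $Hx_{k+n_K}$. The next trigger then occurs within $n_*$ steps. Since step $0$ is a trigger, the claim follows. ∎

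For example, take $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $H=I$. This model advances the unwrapped phase and the frequency of an undamped oscillator. Under arbitrarily small adversarial noise, every fixed tuning can be made to trigger at a positive rate, which depends on the tuning and the noise level. Algorithm 1 triggers $O(\ln T)$ times on the same records.

## IV. Results

### A. Linear and Quadratic Models: Optimality of the Correction Count

To force corrections, we superpose ROM trajectories that remain hidden within the tolerance until prescribed times.

A *ladder* of height $D$ and length $\ell$ consists of integers $-1\le t_0<t_1<\dots<t_D<\ell$ and real polynomials $\varphi_1,\dots,\varphi_D$ of degree less than $r$ such that

$$\varphi_i(t_i)=1,\qquad \sum_{i:\ t_{i-1}\ge k}|\varphi_i(k)|\le\frac1{2\gamma}\quad\text{for every integer }k\ge0.\tag{9}$$

**Lemma 4 (Existence of Ladders).** *For $r\ge2$ and $\ell\ge1$, there is a ladder of length $\ell$ and height at least $c\,\Psi_r(1,\ell)$.*

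*Proof.* Put $s=\lceil\ln4\gamma\rceil$ and $q=\lfloor(r-1)/(2s)\rfloor$. Then $s\ge3$, $L\le s\le5L$ and $2e^{-s}\le1/(2\gamma)$. There are two regimes.

- If $q=0$, then $r\le10L$ and $\nu\le11r$.
- If $q\ge1$, then $r/(40L)\le q\le r/(2L)$ and $\nu\le2r^2/L$.

For $q\ge1$, let $U_{q-1}$ be the Chebyshev polynomial of the second kind, and define

$$\mathcal K(x)=x\,\big(U_{q-1}(\sqrt x)/q\big)^4.$$

This is a polynomial of degree $2q-1$ with $\mathcal K(1)=1$. The identity $U_{q-1}(\cos\theta)=\sin q\theta/\sin\theta$ gives

$$0\le\mathcal K(x)\le\frac{x}{q^4(1-x)^2},\qquad0\le x<1.\tag{10}$$

*First construction.* Take $D=\min\{\ell,r\}$, $t_i=i-1$ and $\varphi_i(k)=\binom k{i-1}$. The sum in (9) is zero.

*Second construction, for $q\ge1$.* We combine prescribed integer zeros with a Chebyshev factor, a device used in [17]. Take $D=\min\{\ell,\lfloor q^2s/3\rfloor\}$, $t_i=i-1$ and $\varphi_i(k)=g(t_i-k)$, where

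$$g(j)=\mathcal K(1-j/D)^s\prod_{a=1}^s(1-j/a).$$

The degree is $2qs<r$. Also $g(0)=1$ and $g(1)=\dots=g(s)=0$. For integers $s<j<D$, (10) gives

$$|g(j)|\le\Big(\frac{D^2}{q^4j^2}\Big)^s\binom{j-1}s\le\Big(\frac{s^2}{9j^2}\cdot\frac{ej}s\Big)^s\le e^{-s}(s/j)^s.$$

Since $\sum_{j>s}(s/j)^s\le s/(s-1)\le2$, condition (9) holds. In either regime, one of the first two constructions has height at least $c\min\{\ell,\nu\}$.

*Third construction.* If $q\ge1$, put $\psi=\mathcal K^s$ and $\eta=2/q^2$. If $q=0$, put $\psi(x)=x^{r-1}$ and $\eta=s/(r-1)$. In both cases $\deg\psi<r$, $\psi(1)=1$, and $c\nu/L\le1/\eta\le\nu/2$. Moreover,

$$\sum_{j\ge1}\ \max_{0\le x\le e^{-j\eta}}|\psi(x)|\le2e^{-s}.\tag{11}$$

Indeed, for $q=0$ the $j$th term is $e^{-js}$. For $q\ge1$ it is at most $(4j^2)^{-s}$, by (10) and the inequality $e^{-a}/(1-e^{-a})^2\le a^{-2}$.

Set $t_0=\lceil1/\eta\rceil\le\nu$, $t_i=\lceil e^\eta t_{i-1}\rceil$ and $\varphi_i(k)=\psi(k/t_i)$, keeping the indices with $t_i<\ell$. For fixed $k$, the $j$th index $i$ with $t_{i-1}\ge k$ satisfies $k/t_i\le e^{-j\eta}$. Thus (11) implies (9).

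Because $t_i\le(e^\eta+\eta)t_{i-1}\le e^{2\eta}t_{i-1}$, for $\ell>\nu$ this ladder has height at least

$$c\,(\nu/L)\ln(\ell/\nu)-1.$$

If $\ell\le\nu$, the first two constructions prove the lemma. If $\ell>\nu$, then $\Psi_r(1,\ell)\le2\nu+(\nu/L)\ln(\ell/\nu)$, and the highest of the ladders suffices. ∎

**Theorem 2 (Lower Bound for All Rules).** *Let $1\le S\le T$. For each model below and every randomised general rule, there is a record with $S(y)\le S$ on which*

$$\mathbb E N\ge c\,\Psi_r(S,T).$$

*(a) The linear model with $r\ge2$ in which $A$ is the upper triangular Jordan block with eigenvalue $1$, and the first coordinate is observed.*

*(b) For $r=2d\ge4$ and $\tau\le1/2$, the linear–quadratic model on $\mathbb C^d=\mathbb R^r$ given by*

$$z_j\mapsto z_jz_{j+1}\quad(j<d),\qquad z_d\mapsto z_d,$$

*with $z_1$ observed. The fitting trajectories lie on the invariant torus $|z_1|=\dots=|z_d|=1$.*

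*Proof.* (a) The outputs $HA^kx=\sum_{j<r}\binom kjx_{j+1}$ are exactly the polynomials in $k$ of degree less than $r$. Split the record into $S$ blocks of length at least $\ell=\lfloor T/S\rfloor$, and take the ladder of Lemma 4. In each block, draw fresh independent uniform signs $\sigma_i$. In the local time of the block, set

$$y_k=2\tau\sum_{i:\ t_{i-1}<k}\sigma_i\varphi_i(k).$$

By (9), the polynomial $2\tau\sum_i\sigma_i\varphi_i$ fits the block to within $\varepsilon$. Hence $S(y)\le S$.

Condition on the rule's random choices and on all signs preceding $\sigma_i$. These determine the forecast in force after step $t_{i-1}$. The value $y_{t_i}$ still has two equally likely outcomes, at distance $4\tau$ from each other. With probability at least $1/2$, that forecast misses $y_{t_i}$ by more than $\tau$, and then a correction must occur in $(t_{i-1},t_i]$.

These intervals are disjoint, so the average of $\mathbb EN$ over the signs is at least $SD/2$. Some choice of signs attains this value. Since $\ell\ge T/(2S)$, concavity gives $S\,\Psi_r(1,\ell)\ge\Psi_r(S,T)/2$, which proves (a).

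(b) On the torus, the arguments of the $z_j$ evolve modulo $2\pi$ by the Jordan block of size $d$. Take the records from (a) in dimension $d$ and replace $y_k$ by $e^{\mathrm iy_k}$. This does not increase the fitting error. The two outcomes at $t_i$ are now $2\sin2\tau>2\tau$ apart, so the same argument applies. Finally, $\Psi_d\ge\Psi_r/4$. ∎

Theorems 1 and 2(a) establish the formula in the abstract. The coefficient of its logarithm is $S(r^2/L^2+r/L)$. A larger threshold therefore reduces this term like $L^{-2}$ while $L\ll r$, and only like $L^{-1}$ once $L\gg r$.

**Remark 3 (Additional Sensors and Strict Stability).** The worst-case order is the same for every sensor count $1\le m\le r$. To see this, build the records in (a) with $\varepsilon/2$ in place of $\varepsilon$, which reduces $\Psi_r$ by a factor of at most four. Pad them with zeros, and let $H$ consist of the first $m$ rows of $\operatorname{diag}(1,\delta,\dots,\delta)$. There are finitely many records, so for small $\delta>0$ all their blocks are fitted with error strictly below $\varepsilon$. The remaining slack allows $A$ to be perturbed to have distinct eigenvalues inside the unit disc. Both perturbations depend on $r$, $\gamma$, $S$ and $T$.

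### B. Nonlinear Models: Retraining and Entropy

The premise of [1] is that state correction can stand in for retraining. Measured by the number of corrections, this holds for every model, at the price of a larger threshold.

**Proposition 2 (State Correction versus Retraining).** *Let $\mathcal M$ be arbitrary. For every general rule with threshold $\tau$ and count $N$, there is a state-correction rule with threshold $2\tau+\varepsilon$ whose count is at most $N+S(y)$ on every record.*

*Proof.* Simulate the general rule. At a trigger $s$ of the new rule, let $p$ be the simulated forecast in force after step $s$. Choose a state whose output stays within $\tau+\varepsilon$ of $p$ for as many consecutive steps after $s$ as possible, up to step $T-1$.

Let $t$ be the next trigger. Suppose that the simulated rule makes no correction in $(s,t]$, and that $[s,t]$ lies in one interval of an optimal partition. The fitting trajectory then stays within $\tau+\varepsilon$ of $p$ on $(s,t]$. By maximality, so does the chosen trajectory. Its residual at $t$ is therefore at most $2\tau+\varepsilon$, a contradiction.

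Every trigger after the first is thus matched to a distinct simulated correction or to one of the $S(y)-1$ partition boundaries. ∎

Now let $\mathcal M$ be polynomial, let $X\subset\mathbb R^r$ be compact with $\mathcal M(X)\subset X$, and require fitting trajectories to lie in $X$. Let $\mathcal N_\delta(T)$ be the least number of trajectories in $X$ whose outputs approximate those of every trajectory in $X$ to within $\delta$ for $T$ steps. Part (a) below adapts the halving argument [7] so that each forecast is a ROM trajectory.

**Theorem 3 (Entropy Criterion).**

*(a) If $\delta=\tau/3-\varepsilon>0$, then for each $T$ some state-correction rule satisfies, on every record,*

$$N\le S(y)\big(1+\log_2\mathcal N_\delta(T)\big).$$

*In particular, if $\mathcal M|_X$ has zero topological entropy, then $N=o(T)$ uniformly over records with $S(y)=1$.*

*(b) Suppose $H$ is injective on $X$ and the topological entropy is positive. Then there is $\tau_0>0$ such that each pair $0<\varepsilon<\tau\le\tau_0$ admits an integer $n$ with the following property. For every $T$ and every randomised general rule, some record with $S(y)=1$ has $\mathbb EN\ge\frac12\lfloor T/n\rfloor$.*

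*Proof.* (a) At the first trigger, start the $\mathcal N_\delta(T)$ approximating trajectories as candidates. Discard a candidate when it misses an observation by more than $\tau/3$. At a trigger with no survivors, open a new epoch and restart all candidates from that step. A fitted window always has a survivor. As in Theorem 1, there are therefore at most $S(y)$ epochs.

At a trigger $s$, let $\mathcal V$ be the set of survivors. For $x\in\mathcal V$, let $\mathcal G_t(x)$ consist of the members of $\mathcal V$ whose outputs stay within $2\tau/3$ of the output of $x$ on $(s,t]$. Forecast with a candidate $x$ that keeps $|\mathcal G_t(x)|>|\mathcal V|/2$ up to the largest possible $t<T$.

Let $t$ be the next trigger, with survivors $\mathcal V'\subset\mathcal V$, and suppose $|\mathcal V'|>|\mathcal V|/2$. Every $z\in\mathcal V'$ has $\mathcal G_t(z)\supset\mathcal V'$. By the choice of $x$, also $|\mathcal G_t(x)|>|\mathcal V|/2$. Hence $\mathcal G_t(x)$ meets $\mathcal V'$, and the residual of $x$ at $t$ is at most $2\tau/3+\tau/3$. This contradicts the trigger.

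So the number of survivors at least halves between consecutive triggers of an epoch, which proves the bound. Zero entropy gives $\ln\mathcal N_\delta(T)=o(T)$.

(b) Apply (3) in the metric $\|H(x-x')\|$. There is $\rho>0$ such that, for all large $n$, the set

$$X_n=\{x:\ \mu(\mathcal B_n(x,\rho))\le e^{-n\mathfrak h/2}\}$$

has measure at least $3/4$. Put $\tau_0=\rho/4$.

Choose a Borel map $Q$ on $X$ with finitely many values and $\|Q(x)-Hx\|\le\varepsilon$. Draw $x$ from $\mu$ and set $Y_k=Q(\mathcal M^kx)$. This record is stationary, has a finite alphabet, and satisfies $S(Y)=1$.

Call a word of length $n$ *rare* if $(Y_0,\dots,Y_{n-1})$ stays within $2\tau$ of it with probability at most $e^{-n\mathfrak h/2}$. Since $2\tau+2\varepsilon<\rho$, every $x\in X_n$ produces a rare word.

Fix the rule's random choices. Consider a block $Z=(Y_a,\dots,Y_{a+n-1})$ with past $Z^-=(Y_0,\dots,Y_{a-1})$. Let $\mathcal E$ be the event that $Z$ is rare and stays within $\tau$ of the forecast determined by $Z^-$. For a given forecast, all such words lie within $2\tau$ of one rare word. If $Z$ and $Z^-$ were independent, $\mathcal E$ would therefore have probability at most $e^{-n\mathfrak h/2}$. The data-processing inequality for relative entropy gives

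$$\mathbb P(\mathcal E)\,\frac{n\mathfrak h}2\le I(Z^-;Z)+\ln2,$$

where $I$ denotes mutual information.

Write $\operatorname{Ent}$ for Shannon entropy and $\mathfrak h_Y$ for the entropy rate of $Y$. Stationarity gives $\operatorname{Ent}(Z\mid Z^-)\ge n\mathfrak h_Y$. Hence, uniformly in $a$,

$$I(Z^-;Z)\le\operatorname{Ent}(Y_0,\dots,Y_{n-1})-n\mathfrak h_Y=o(n).$$

We may thus fix a large $n$, independent of the rule and of $a$, for which $\mathbb P(\mathcal E)\le1/4$.

If a block contains no correction, then either $\mathcal E$ occurs or the block is not rare. Each block therefore contains a correction with probability at least $1/2$. Summing over $\lfloor T/n\rfloor$ disjoint blocks and selecting a worst record proves (b). ∎

**Remark 4 (The Quadratic Example).** For the torus model of Theorem 2(b), place the initial argument of $z_{j+1}$ on a grid of spacing at most $\delta/(dT^j)$. This gives $\mathcal N_\delta(T)\le\prod_{j<d}\lceil2\pi dT^j/\delta\rceil$. For $S=1$ and fixed $3\varepsilon<\tau\le1/2$, the optimal count of this model is therefore of order $r^2\ln T$ as $T\to\infty$, with constants depending only on $\gamma$.

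## V. Conclusion

This work determines how often a fixed linear ROM with no exponentially growing mode must be corrected in the worst case. At a fixed ratio $\tau/\varepsilon$, each long stretch of data that one ROM trajectory can fit costs a number of corrections quadratic in the dimension and logarithmic in the length of the stretch. Weighted 4D-Var attains this count by letting the window grow until its minimum cost shows that the model no longer fits. Retraining cannot improve the worst-case order, and a fixed window can raise the count from logarithmic to linear.

The results have several limitations. They concern sensor residuals under worst-case bounded errors, and do not control the state outside the reduced subspace. The constants are not optimised, and the algorithm has not been tested numerically. The nonlinear rules of Section IV.B establish what is possible but are not computationally efficient. We leave open the sharp count for exponentially unstable linear models, and whether weighted 4D-Var attains the bound of Theorem 3(a) for quadratic ROMs.
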